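# When is the periodogram efficient? Information bounds for a spectrum that may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators built on integrals of the periodogram can be analysed without any lower bound on the spectral density $f$ of a stationary Gaussian sequence. We ask whether they then use all the information in the sample. For every square-integrable $f$, we compute the exact asymptotic Cramér–Rao and local minimax bounds for linear combinations of autocovariances. The periodogram is efficient if and only if $\sigma_n^{1/n}\to1$, where $\sigma_n^2$ is the error of one-step prediction from $n$ values. In general its efficiency is at most $\sigma_n^{1/n}+o(1)$, and this is sharp. When $f$ is regular in the sense of potential theory, the information is distributed over frequencies according to the equilibrium measure of the support. We construct one estimator, requiring no knowledge of the support, which attains the bound at all regular densities in $L_p$, $p>2$.

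*Keywords:* asymptotic efficiency; equilibrium measure; orthogonal polynomials; periodogram; projection estimator; stationary sequence

## 1. Introduction

This paper concerns the estimation of the spectral density $f$ of a stationary Gaussian sequence when $f$ is allowed to vanish. Comte (2001) projects the periodogram $I_n$ on a linear space chosen from the data, and stresses that her risk bounds need no positive lower bound on $f$. The coefficients of such an estimator are integrals $\int\varphi I_n$, with asymptotic variance
$$\frac{4\pi}{n}\int\varphi^2f^2 .$$
This formula remains valid whatever the zeros of $f$. We ask when it remains optimal, and what replaces it otherwise.

We show that the optimal variance is
$$\frac{4\pi}{n}\int\frac{\varphi^2f^2}{\ell},$$
where $\ell\ge1$ is an explicit transform of the growth rate of the orthonormal polynomials of $f$. The reason is that the component of the sequence near frequency $\omega$ can be reconstructed on a time interval of length about $n\ell(\omega)$, which may be much longer than the sample. A gap in the spectrum thus increases the effective sample size at all the remaining frequencies. The result holds for every $f\in L_2$, and yields a necessary and sufficient condition for efficiency of the periodogram.

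The classical information formula goes back to Whittle (1953) and Davies (1973). In the nonparametric setting, efficiency of periodogram integrals was established by Hasminskii and Ibragimov (1986). Ginovyan (1988) extended it to densities with zeros under a condition of Muckenhoupt type, and this is the closest earlier work. See Ginovyan and Sahakyan (2021) for a survey of these statistics. For smooth densities bounded away from zero, Golubev *et al.* (2010) proved equivalence to a white noise model. As far as we know, the existing efficiency results are confined to densities with an integrable logarithm, for which $\ell=1$.

Deterministic sequences have been studied from the point of view of prediction. Rosenblatt (1957) showed that $\sigma_n$ decreases exponentially for spectra carried by an arc, and Babayan *et al.* (2021) relate the rate to the capacity of the support. The idea of extrapolating a band-limited signal before analysing its spectrum is also old (Papoulis 1975). We know of no information bound in this literature.

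Several of our tools are borrowed. The role of the equilibrium measure in the theory of orthogonal polynomials is described by Stahl and Totik (1992), and the comparison of Christoffel–Darboux measures with zero distributions follows Simon (2009). Our extrapolation argument uses Cauchy transforms and outer functions in the manner of the classical gap theorems (Koosis 1988).

Section 2 introduces the model, the function $\ell$ and the estimator. Section 3 states the theorems. Section 4 treats band-limited spectra and other examples. The proofs are in Section 5.

## 2. The framework

### 2.1. The model

We identify $[-\pi,\pi)$ with the unit circle through $z=e^{i\omega}$, and distances between frequencies are taken along the circle. We write $\langle\varphi,f\rangle=\int\varphi f\,d\omega$, and $\|\cdot\|$ for the $L_2$-norm. Let $\mathcal F$ be the set of even, non-negative, non-null functions in $L_2$.

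**Assumption 1.** *We observe $X_0,\dots,X_n$ from a real centred stationary Gaussian sequence with covariances $\gamma_k=\int e^{ik\omega}f(\omega)\,d\omega$, where $f\in\mathcal F$.*

Put $\|h\|_f^2=\int|h|^2f$. Let $h\mapsto X(h)$ be the linear isometry on $L_2(f\,d\omega)$ with $X(z^t)=X_t$. The variable $X(h)$ is real when $h$ has real Fourier coefficients. It is observable when $h$ belongs to $\mathcal P_n$, the space of polynomials in $z$ of degree at most $n$.

Let $\mathcal T_d$ be the space of real even trigonometric polynomials of degree at most $d$, and let
$$I_n(\omega)=\frac{1}{2\pi(n+1)}\Big|\sum_{t=0}^nX_te^{it\omega}\Big|^2 .$$
Since $\sum\gamma_k^2<\infty$, Bartlett's formula gives, for fixed $\varphi\in\mathcal T_d$,
$$n\,\mathrm E_f\langle\varphi,I_n-f\rangle^2\to4\pi\int\varphi^2f^2. \tag{1}$$

### 2.2. Profiles and effective length

Let $q_0,q_1,\dots$ be the orthonormal polynomials for $\|\cdot\|_f$. They have real coefficients, and their zeros lie in the open unit disc. The leading coefficient of $q_n$ is $1/\sigma_n$, where $\sigma_n^2$ is the mean square error of the best prediction of $X_n$ from $X_0,\dots,X_{n-1}$ (Simon 2005, Chapter 1).

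On the circle, set
$$u_n=n^{-1}\ln_+|q_n| .$$
This sequence is bounded in $L_\infty$ by Lemma 2 below. We call $u$ a *profile of $f$ along $\mathcal N$* if $u_n\to u$ in the weak\* topology of $L_\infty$ along the infinite set of integers $\mathcal N$. Every subsequence has a further subsequence along which a profile exists.

For a bounded even $u\ge0$, define the *effective length*
$$\ell_u(\omega)=1+\frac1{2\pi}\int\frac{u(x)}{\sin^2((\omega-x)/2)}\,dx\in[1,\infty]. \tag{2}$$

Let $S$ be a closed symmetric set of positive Lebesgue measure, with logarithmic capacity $\operatorname{cap}S$ and equilibrium measure $\mu_S$. Its Green function is
$$u_S(z)=\int\ln|z-\zeta|\,d\mu_S(\zeta)-\ln\operatorname{cap}S .$$
On the circle it is bounded and non-negative, and it vanishes almost everywhere on $S$ (Ransford 1995). We write $\ell_S$ for $\ell_{u_S}$. Following Stahl and Totik (1992), a density $f$ with support $S$ is called *regular* if $\sigma_n^{1/n}\to\operatorname{cap}S$.

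**Proposition 1.** *Almost everywhere on $S$, $\ell_S/(2\pi)$ is the density of the absolutely continuous part of $\mu_S$. If $f$ is regular with support $S$, then $u_S$ is its only profile.*

### 2.3. The procedure

We split the sequence into frequency bands and extrapolate each band as far as the data allow. Put
$$m=\lfloor n/2\rfloor,\qquad J=\lceil\sqrt{\ln n}\,\rceil,\qquad\omega_j=\pi j/J .$$
Fix a smooth even $\chi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi^2(x-j)=1$. The filters
$$a_j(\omega)=\chi(J|\omega|/\pi-j),\qquad0\le j\le J,$$
are smooth on the circle and satisfy $\sum_ja_j^2=1$.

A *candidate* is a triple $(j,E,b)$, where

- $0\le j\le J$ is a band;
- $E$, a guess for the support, is a non-empty union of cells $\{\omega_{i-1}\le|\omega|\le\omega_i\}$;
- $b$, a half-length, belongs to $\mathcal B=\{\lceil in/J\rceil: i\in\mathbb N,\ J/4\le i\le J^2\}$.

The number $L$ of candidates is $n^{o(1)}$.

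For a given candidate, let $W=\{t\in\mathbb Z:|t-m|\le b+\sqrt n\}$. Let $P_m\in\mathcal P_{n-1}$ be the truncated Fourier series of $a_jz^m$. For the other $t\in W$, let $P_t\in\mathcal P_{n-1}$ be a best uniform approximation of $a_jz^t$ on $E$. By symmetry it can be taken with real coefficients. By the Fejér–Riesz theorem, there is $Z\in\mathcal P_n$ with real coefficients such that, on the circle,
$$|Z|^2=\sum_{t,\,t+1\in W}|P_{t+1}-zP_t|^2. \tag{3}$$
The candidate is *accepted* if $|X(Z)|\le n^{-15}$. Thus one observable Gaussian variable tests whether all the extrapolated values are compatible with the shift.

For each $j$, retain an accepted candidate with the largest $b$, breaking ties in a fixed order. Denote its half-length by $\hat b_j$, and put $Y_{j,t}=X(P_t)$. The *extended periodogram* is
$$\tilde I_n(\omega)=\frac1{2\pi}\sum_{|k|\le\sqrt n}\tilde\gamma_ke^{ik\omega},\qquad
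\tilde\gamma_k=\sum_{j=0}^J\frac1{2\hat b_j+1}\sum_{|t-m|\le\hat b_j}Y_{j,t}\,\frac{Y_{j,t+k}+Y_{j,t-k}}2 .$$
We set $\tilde I_n=0$ if some band has no accepted candidate, or if some $|Y_{j,t}|$ exceeds $n$.

### 2.4. The aim

We use two benchmarks for the estimation of $\langle\varphi,f\rangle$. With $T$ ranging over measurable functions of the sample, they are
$$V_n(f,\varphi)=\inf\{\operatorname{Var}_fT:\ \mathrm E_gT=\langle\varphi,g\rangle\text{ for all }g\in\mathcal F\},$$
$$R_n(f,\varphi,\eta)=\inf_T\ \sup_{g\in\mathcal F,\ |g-f|\le\eta f}\mathrm E_g(T-\langle\varphi,g\rangle)^2 .$$
We wish to find their asymptotic values and compare them with (1).

## 3. General theorems

### 3.1. The information bound

**Theorem 1.** *Let $f\in\mathcal F$, let $u$ be a profile of $f$ along $\mathcal N$, and let $\varphi\in\mathcal T_d$. Put*
$$v=4\pi\int\frac{\varphi^2f^2}{\ell_u}.$$
*Then, along $\mathcal N$, we have $nV_n(f,\varphi)\to v$ and, for every $0<\eta<1$,*
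$$v\le\liminf nR_n(f,\varphi,\eta)\le\limsup nR_n(f,\varphi,\eta)\le(1+\eta)^2v .$$

The two benchmarks therefore agree, and we may define the efficiency of the periodogram by
$$e_n(f,\varphi)=\frac{V_n(f,\varphi)}{\mathrm E_f\langle\varphi,I_n-f\rangle^2}.$$

**Theorem 2.** *For every $f\in\mathcal F$ and every non-zero $\varphi\in\mathcal T_d$,*
$$e_n(f,\varphi)\le\sigma_n^{1/n}+o(1). \tag{4}$$
*Moreover, $e_n(f,\varphi)\to1$ if and only if $\sigma_n^{1/n}\to1$.*

**Remark 3.1.** The criterion does not involve $\varphi$. Either all sample autocovariances are asymptotically efficient at $f$, or none is.

### 3.2. The support is unknown

The estimator used to prove Theorem 1 depends on the centre $f$ of the neighbourhood. The extended periodogram does not.

**Theorem 3.** *Let $p>2$, and let $f_n\in\mathcal F\cap L_p$ converge in $L_p$ to $f\in\mathcal F$. Let $S$ be a closed symmetric set, every neighbourhood of which contains the support of $f_n$ for large $n$. Then*
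$$n\,\mathrm E_{f_n}\langle\varphi,\tilde I_n-f_n\rangle^2\le4\pi\int\frac{\varphi^2f^2}{\ell_S}+o(1),$$
*uniformly over $\varphi\in\mathcal T_{\lfloor\sqrt n\rfloor}$ with $\|\varphi\|_\infty\le1$.*

**Remark 3.2.** Since $\ell_S\ge1$, the asymptotic risk of $\tilde I_n$ never exceeds (1). Suppose that $f\in L_p$ is regular and $\eta_n\to0$. By Proposition 1, the maximal risk of $\langle\varphi,\tilde I_n\rangle$ over $\{|g-f|\le\eta_nf\}$ is at most $(v+o(1))/n$. Hence one estimator is efficient at all these densities. The $L_p$ condition admits the poles $|\omega|^{-2\alpha}$, $\alpha<1/4$, of Comte (2001, Section 4). We do not know whether one estimator can also be efficient at all non-regular densities.

### 3.3. Projection estimators

Let $f_D$, $\hat f_D$ and $\tilde f_D$ be the orthogonal projections of $f$, $I_n$ and $\tilde I_n$ on $\mathcal T_{D-1}$. This is Comte's trigonometric model of dimension $D$.

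**Corollary 4.** *Let $f\in\mathcal F\cap L_p$, $p>2$, have support $S$, and let $D=D_n\to\infty$ with $D\le\sqrt n$. Then*
$$\mathrm E\|\hat f_D-f\|^2=\|f-f_D\|^2+\frac{2D}n\Big(\int f^2+o(1)\Big),$$
$$\mathrm E\|\tilde f_D-f\|^2\le\|f-f_D\|^2+\frac{2D}n\Big(\int\frac{f^2}{\ell_S}+o(1)\Big).$$
*If $f$ is regular, no estimator in $\mathcal T_{D-1}$ with unbiased coefficients has a constant smaller than $\int f^2/\ell_S$.*

The dimension is deterministic here; we do not study its selection from the data.

## 4. The band-limited case and other examples

**Densities positive almost everywhere.** Every profile vanishes on $\{f>0\}$, by Lemma 2. Hence the periodogram is efficient whenever $f>0$ almost everywhere, however deep the zeros. This includes deterministic sequences, such as the one with $f(\omega)=\exp(-1/|\omega|)$.

**Finitely many bands.** Suppose that the support $S$ is a finite union of arcs and that $f>0$ almost everywhere on $S$. Then $f$ is regular by the Erdős–Turán criterion (Stahl and Totik 1992, Section 4.1). This covers all piecewise polynomial densities. If $S$ is not the whole circle, then $\operatorname{cap}S<1$ and the periodogram is inefficient.

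For $S=[-\alpha,\alpha]$, the classical formulae for an arc give
$$\operatorname{cap}S=\sin(\alpha/2),\qquad\ell_S(\omega)=\frac{\cos(\omega/2)}{\sqrt{\sin^2(\alpha/2)-\sin^2(\omega/2)}}\quad(|\omega|<\alpha).$$
Here $1/\ell_S(0)=\operatorname{cap}S$. Taking $\varphi$ concentrated near $0$ shows that (4) cannot be improved.

If $f$ is constant on this arc, the sample variance has asymptotic efficiency
$$\frac1{2\alpha}\int_{-\alpha}^{\alpha}\frac{d\omega}{\ell_S}=\frac{\pi(1-\cos(\alpha/2))}{\alpha}.$$
This equals $2-\sqrt2\approx0.59$ for $\alpha=\pi/2$, and tends to $0$ with $\alpha$. The relative variance of the sample variance is asymptotically $2\pi/(\alpha n)$. In contrast, the optimal constant $v/\gamma_0^2$ tends to $\pi^2/4$ as $\alpha\to0$. The gain needs an extremely small spectrum off the band: by the first example, it disappears asymptotically if a fixed white noise is added.

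**Smooth densities with full support.** A gap is not necessary for inefficiency. Choose increasing symmetric finite unions of arcs $E_i$, of capacity less than $1/2$, whose union is dense. This is possible because adding sufficiently short arcs changes the capacity arbitrarily little. Choose monic Fekete polynomials of degrees $n_i\to\infty$, bounded by $2^{-n_i}$ on $E_i$. They are bounded by $2^{n_i}$ on the circle.

Let $f=\sum\epsilon_if_i$, where $0\le f_i\le1$ is smooth and even with support $E_i$. Take $\epsilon_i>0$ so small that $f$ is smooth and $\sum_{j>i}\epsilon_j\le16^{-n_i}$. Then $\sigma_{n_i}^2=O(4^{-n_i})$, so that $\liminf e_n\le1/2$.

## 5. Proofs

We write $O(n^{-\infty})$ for a quantity which is $O(n^{-M})$ for every $M$. For even $u$, put $\hat u_k=(2\pi)^{-1}\int u\cos(k\omega)\,d\omega$.

### 5.1. Identification of the effective length

**Lemma 1.** *Let $u\ge0$ be bounded and even, and let $\nu$ be an even probability measure such that*
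$$\int\cos(k\omega)\,d\nu=-2k\hat u_k,\qquad k\ge1. \tag{5}$$
*Let $w$ be the density of the absolutely continuous part of $\nu$. Then, almost everywhere on $\{u=0\}$,*
$$\ell_u=2\pi w\ge e^{\hat u_0}.$$

**Proof.** On the unit disc, put
$$A(z)=\hat u_0+2\sum_{k\ge1}\hat u_kz^k,\qquad\Psi(z)=ze^{-2A(z)} .$$
Then $U(r,\omega)=\operatorname{Re}A(re^{i\omega})\ge0$ is the Poisson integral of $u$. By (5),
$$\operatorname{Re}\frac{z\Psi'(z)}{\Psi(z)}=1-2r\,\partial_rU=\int\frac{1-r^2}{|e^{ix}-z|^2}\,d\nu(x)>0. \tag{6}$$

By Fatou's theorem, for almost every $\omega\in\{u=0\}$, we have $U\to0$ and (6) tends to $2\pi w(\omega)<\infty$ as $r\uparrow1$. At such a point, l'Hôpital's rule gives $2U/(1-r)\to2\pi w(\omega)-1$. On the other hand, by monotone convergence,
$$\frac{2U}{1-r}=\frac{1+r}{\pi r}\int\frac{u(x)\,dx}{(1-r)^2/r+4\sin^2((\omega-x)/2)}\to\ell_u(\omega)-1 .$$
This proves the equality.

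The inequality is a boundary form of Pick's distortion theorem. By (6), $\Psi$ is starlike, hence univalent, and it maps the disc into itself. Compose it with the Koebe map $\zeta/(1-c\zeta)^2$, where $|c|=1$ and $c\Psi(re^{i\omega})>0$. Koebe's growth theorem gives, at $re^{i\omega}$,
$$\frac{|\Psi|}{(1-|\Psi|)^2}\le|\Psi'(0)|\frac r{(1-r)^2}=\frac{re^{-2\hat u_0}}{(1-r)^2}.$$
Since $|\Psi|=re^{-2U}$, we have $(1-|\Psi|)/(1-r)\to\ell_u(\omega)$. Therefore $\ell_u(\omega)^2\ge e^{2\hat u_0}$. □

Define the probability measures
$$d\nu_n=\frac1n\sum_{k<n}|q_k|^2f\,d\omega .$$

**Lemma 2.** *The sequence $(u_n)$ is bounded in $L_\infty$. Let $u$ be a profile along $\mathcal N$. Then $u=0$ almost everywhere on $\{f>0\}$. Along $\mathcal N$, $\sigma_n^{1/n}\to e^{-\hat u_0}$, and $\nu_n$ converges weakly to a measure $\nu$ satisfying (5).*

**Proof.** Choose $c>0$ such that $\{f\ge c\}$ has measure $\beta>0$. Since $\|q_n\|_f=1$, the closed set $\{|q_n|^2\le2/(c\beta)\}$ has measure at least $\beta/2$. Its capacity is therefore at least $\sin(\beta/8)$, and its Green function is at most $\ln(2/\sin(\beta/8))$ on the circle. Bernstein's lemma now bounds $u_n$ uniformly (Ransford 1995, Theorems 5.3.2 and 5.5.7).

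From $\ln_+x\le x^2/2$ we get $\int u_nf\le1/(2n)$. Hence $\int uf=0$.

The Bernstein–Szegő identity $(2\pi)^{-1}\int|q_n|^{-2}=\int f$ (Simon 2005, Section 1.7) shows that $\int\ln_+(1/|q_n|)=O(1)$. So the Fourier coefficients of $n^{-1}\ln|q_n|$ converge to those of $u$. If $z_1,\dots,z_n$ are the zeros of $q_n$, then
$$\ln|q_n(e^{i\omega})|=-\ln\sigma_n-\sum_{k\ge1}\frac{\cos k\omega}{k}\sum_iz_i^k .$$
It follows that $-n^{-1}\ln\sigma_n\to\hat u_0$ and $n^{-1}\sum_iz_i^k\to-2k\hat u_k$.

Let $\Pi$ be the orthogonal projection of $L_2(f\,d\omega)$ on $\mathcal P_{n-1}$. The $z_i$ are the eigenvalues of $\Pi z\Pi$ on $\mathcal P_{n-1}$, while $n\int z^kd\nu_n=\operatorname{tr}(\Pi z^k\Pi)$. The contractions $(\Pi z\Pi)^k$ and $\Pi z^k\Pi$ agree on $\mathcal P_{n-1-k}$, so their traces differ by at most $2k$. Thus $\int z^kd\nu_n\to-2k\hat u_k$ for each $k\ge1$. □

**Proof of Proposition 1.** The expansion $\ln|e^{i\omega}-e^{ix}|=-\sum_{k\ge1}k^{-1}\cos k(\omega-x)$ shows that $(u_S,\mu_S)$ satisfies (5). Lemma 1 gives the first claim.

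If $f$ is regular, then $n^{-1}\ln|q_n(z)|\to u_S(z)$ for $|z|>1$ (Stahl and Totik 1992, Theorem 3.1.1). After subtracting $\ln|z|$, each side is the Poisson integral of its boundary values, evaluated at $1/\bar z$. Every profile therefore has the same Poisson integral as $u_S$. □

### 5.2. An extrapolation inequality

Let $\ell_{u,\delta}$ be defined by (2) with the integral restricted to $|x-\omega|\ge\delta$. This function is continuous, and it increases to $\ell_u$ as $\delta\downarrow0$.

**Proposition 2.** *Let $\|\cdot\|_*$ be either $\|\cdot\|_f$ or the supremum over a fixed closed set. Let $q_n\in\mathcal P_n$ be any polynomials with $\|q_n\|_*\le1$. Suppose that $u_n=n^{-1}\ln_+|q_n|$ is bounded in $L_\infty$ and converges weak\* along $\mathcal N$ to an even function $u$. Fix $\delta,\varepsilon>0$. Then, along $\mathcal N$,*
$$\inf_{P\in\mathcal P_{n-1}}\|a_jz^t-P\|_*=O(n^{-\infty}),$$
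*uniformly over $j$ and over integers $t$ with $|t-m|\le n(\ell_{u,\delta}(\omega_j)-\varepsilon)/2$.*

**Proof.** *Reduction.* Splitting $a_j$ in two if necessary, it suffices to treat a real smooth function $a$ supported in $\{|\omega-\omega_*|\le\pi/J\}$, where $\omega_*=\pm\omega_j$ and $\|a\|_{C^M}=O(J^M)$ for each $M$. We may assume that $\pi/J\le\delta/2$.

Put $\tau=(\ell_{u,\delta}(\omega_*)-1)/2$. The map $h\mapsto z^{n-1}\bar h$ preserves $\mathcal P_{n-1}$ and $\|\cdot\|_*$, and replaces $t$ by $n-1-t$. So we may suppose that
$$-1-n(\tau-\varepsilon/2)\le t\le n/2. \tag{7}$$

By the Hahn–Banach theorem, the distance from $az^t$ to $\mathcal P_{n-1}$ is $|\int az^td\lambda|$, for a complex measure $\lambda$ which annihilates $\mathcal P_{n-1}$ and satisfies $|\int h\,d\lambda|\le\|h\|_*$ for all continuous $h$. In particular, $\lambda$ and $q_n\lambda$ have total variations at most $\|1\|_*$ and $1$.

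Expand $a$ in its Fourier series. The powers $0,\dots,n-1$ in $az^t$ contribute nothing to the integral. The powers $n$ and above involve Fourier coefficients of $a$ of index at least $n/2$, and contribute $O(n^{-\infty})$. The negative powers contribute
$$\Sigma=\lim_{r\uparrow1}\frac1{2\pi}\int F(re^{i\omega})a(\omega)e^{it\omega}d\omega,$$
where
$$F(z)=\sum_{s\ge1}z^s\int\zeta^{-s}d\lambda(\zeta)=\int\frac{z}{\zeta-z}\,d\lambda(\zeta).$$

*Factorization of $F$.* As a function of $\zeta$, the quotient $(q_n(\zeta)-q_n(z))/(\zeta-z)$ belongs to $\mathcal P_{n-1}$. Hence
$$q_n(z)F(z)=\int\frac{z\,q_n(\zeta)}{\zeta-z}\,d\lambda(\zeta).$$
The Cauchy transform maps finite measures boundedly into the Hardy space $H^{1/2}$ (Duren 1970, Theorem 3.5). So $F$ and $q_nF$ are bounded in $H^{1/2}$, uniformly in $n$, $j$ and $t$.

Consider the bounded outer function
$$G(z)=\exp\Big(\frac n{2\pi}\int_{|x-\omega_*|\ge\delta}\frac{e^{ix}+z}{e^{ix}-z}\,u_n(x)\,dx\Big).$$
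We have $FG\in H^{1/2}$, and $|FG|\le|F|+|q_nF|$ almost everywhere on the circle. Thus $FG$ is also uniformly bounded in $H^{1/2}$, and so $|FG(z)|\le C(1-|z|)^{-2}$. By Cauchy's inequalities, its Taylor coefficients satisfy $|d_s|\le C(1+s)^2$.

The function $G$ extends analytically and without zeros across the arc $|\omega-\omega_*|<\delta$. On this arc $1/G=e^{in\psi}$, where $\psi$ is real and
$$\psi'(\omega)=\frac1{4\pi}\int_{|x-\omega_*|\ge\delta}\frac{u_n(x)}{\sin^2((\omega-x)/2)}\,dx .$$
Write $F=FG\cdot G^{-1}$. For fixed $n$, the functions $a(\omega)/G(re^{i\omega})$ converge in $C^4$ as $r\uparrow1$. We may therefore pass to the limit term by term:
$$\Sigma=\sum_{s\ge0}\frac{d_s}{2\pi}\int a(\omega)\,e^{i((s+t)\omega+n\psi(\omega))}\,d\omega. \tag{8}$$

*Non-stationary phase.* On the support of $a$, each derivative of $\psi$ is bounded by a constant depending only on its order, $\delta$ and $\sup_n\|u_n\|_\infty$. The translates of a fixed integrable kernel form a compact subset of $L_1$. Hence weak\* convergence gives $\psi'(\omega_*)-\tau\to0$, uniformly in $\omega_*$. Since $J\to\infty$, we have $\psi'\ge\tau-\varepsilon/8$ on the support of $a$ for large $n$.

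By (7), the phase in (8) then has derivative at least $s+n\varepsilon/4$, and its higher derivatives are $O(n)$. After $M$ integrations by parts, the integral is $O(J^M(s+n)^{-M})$. Thus $\Sigma=O(J^Mn^{3-M})$ for every $M\ge4$. □

### 5.3. The ideal statistic

For $\mathbf b=(b_j)\in\mathcal B^{J+1}$, put $N_j=2b_j+1$ and
$$Q_{\mathbf b}(\varphi)=\sum_j\frac1{N_j}\sum_{|t-m|\le b_j}X(a_jz^t)\,X(\varphi a_jz^t).$$
This statistic is not observable. Under $g\in\mathcal F$ its mean is $\sum_j\int\varphi a_j^2g=\langle\varphi,g\rangle$. It is the Gaussian quadratic form of the finite-rank self-adjoint operator $B_{\mathbf b}$ on $L_2(g\,d\omega)$ with kernel
$$\kappa(\omega,x)=\frac{\varphi(\omega)+\varphi(x)}2\,e^{im(\omega-x)}\sum_ja_j(\omega)a_j(x)\Delta_j(\omega-x),$$
where $\Delta_j(y)=N_j^{-1}\sum_{|s|\le b_j}e^{isy}$.

Fix $u$, $\delta>0$ and $0<\varepsilon<1/8$. The grid $\mathcal B$ has mesh $o(n)$ and $\ell_{u,\delta}$ is bounded. So for large $n$ we can choose $b_j^*\in\mathcal B$ with
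$$\frac n2\big(\ell_{u,\delta}(\omega_j)-2\varepsilon\big)\le b_j^*\le\frac n2\big(\ell_{u,\delta}(\omega_j)-\varepsilon\big)-\sqrt n. \tag{9}$$

**Lemma 3.** *If $f_n\in\mathcal F$ and $f_n\to f$ in $L_2$, then, uniformly over $\mathbf b\ge\mathbf b^*$ and $\|\varphi\|_\infty\le1$,*
$$n\operatorname{Var}_{f_n}Q_{\mathbf b}(\varphi)\le4\pi\int\frac{\varphi^2f^2}{\ell_{u,\delta}-3\varepsilon}+o(1). \tag{10}$$
*Under $g\in\mathcal F\cap L_p$, for all $\mathbf b$ and $\|\varphi\|_\infty\le1$,*
$$\|B_{\mathbf b}\|_{\rm op}\le CJ\|g\|_p\,n^{1/p-1}. \tag{11}$$

**Proof.** The variance under $g$ is $2\iint|\kappa(\omega,x)|^2g(\omega)g(x)$. By convexity and symmetry, we may replace $(\varphi(\omega)+\varphi(x))^2/4$ by $\varphi(\omega)^2$ to obtain an upper bound. Since $\sum_ja_j(x)^2=1$, the Cauchy–Schwarz inequality bounds the squared sum over $j$ by $\sum_ja_j(\omega)^2\Delta_j(\omega-x)^2$.

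Now $K_{N_j}=N_j\Delta_j^2/(2\pi)$ is the Fejér kernel of integral one. With $K_n^*g=\sup_{N\ge n/2}K_N*g$, we obtain
$$\operatorname{Var}_gQ_{\mathbf b}(\varphi)\le4\pi\int\varphi^2\,g\,K_n^*g\,\sum_j\frac{a_j^2}{N_j}.$$
The Fejér–Lebesgue theorem and the Hardy–Littlewood maximal inequality give $K_n^*f_n\to f$ in $L_2$. By (9) and the uniform continuity of $\ell_{u,\delta}$, we have $n\sum_ja_j^2/N_j\le1/(\ell_{u,\delta}-3\varepsilon)$ for large $n$. This proves (10).

For (11), write $B_{\mathbf b}=(\varphi B^0+B^0\varphi)/2$, where $B^0$ is the operator for $\varphi=1$. The $j$th summand of $B^0$ has norm at most $N_j^{-1}\sup\int|q|^2g$. Here the supremum is over polynomials $q$ with $N_j$ coefficients and unit Euclidean coefficient norm. Such a $q$ satisfies $|q|^2\le N_j$ and $\int|q|^2=2\pi$. Hölder's inequality gives $\int|q|^2g\le CN_j^{1/p}\|g\|_p$, and $N_j\ge n/2$. □

### 5.4. Proof of Theorems 1 and 2

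#### 5.4.1. Lower bounds

Let $h$ be real, even and continuous, and consider the densities $f(1+\theta h)$. The vector $(X(q_0),\dots,X(q_n))$ is an invertible linear transform of the sample. Its covariance is $\mathrm{Id}+\theta H$, where $H_{ik}=\int hq_i\bar q_kf$. By Bessel's inequality,
$$\operatorname{tr}H^2\le\sum_{k\le n}\int h^2|q_k|^2f\le n\int h^2d\nu_n+\|h\|_\infty^2 .$$

The $\chi^2$-divergence of the law at $\theta$ from the law at $0$ is
$$\det(\mathrm{Id}-\theta^2H^2)^{-1/2}-1=\tfrac12\theta^2\operatorname{tr}H^2+O(\theta^4).$$
Letting $\theta\to0$ in the Hammersley–Chapman–Robbins inequality gives
$$V_n(f,\varphi)\ge\frac{2\langle\varphi,hf\rangle^2}{n\int h^2d\nu_n+\|h\|_\infty^2}. \tag{12}$$

The Fisher information at $\theta$ is at most $\frac12(1-|\theta|\|h\|_\infty)^{-2}\operatorname{tr}H^2$. Apply the van Trees inequality (Gill and Levit 1995) with the squared cosine prior on $[-c/\sqrt n,c/\sqrt n]$, whose information is $\pi^2n/c^2$. With $\nu$ as in Lemma 2, it gives
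$$\liminf nR_n(f,\varphi,\eta)\ge\frac{\langle\varphi,hf\rangle^2}{\frac12\int h^2d\nu+\pi^2/c^2}.$$
Let $c\to\infty$. Both lower limits in Theorem 1 are then at least $2\langle\varphi,hf\rangle^2/\int h^2d\nu$.

By Lemmas 1 and 2, the absolutely continuous part of $\nu$ has density $\ell_u/(2\pi)$ on $\{f>0\}$. Put $h_*=2\pi\varphi f/\ell_u$, except on a symmetric Lebesgue null set carrying the singular part of $\nu$, where we put $h_*=0$. Then
$$\langle\varphi,hf\rangle=\int hh_*\,d\nu,\qquad2\int h_*^2\,d\nu=v .$$
Letting $h\to h_*$ in $L_2(\nu)$ proves both lower bounds.

#### 5.4.2. Upper bounds

We may assume that $\|\varphi\|_\infty\le1$. We approximate $Q=Q_{\mathbf b^*}(\varphi)$ by an observable statistic which is exactly unbiased. Put $\xi_{j,t}=X(a_jz^t)X(\varphi a_jz^t)$. Summation by parts gives
$$Q=\sum_j\xi_{j,m}+\sum_j\sum_{t=m-b_j^*}^{m+b_j^*-1}c_{j,t}(\xi_{j,t+1}-\xi_{j,t}),\qquad|c_{j,t}|\le1 .$$

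Consider a term of the double sum. By (9) and Proposition 2, there are $P,P'\in\mathcal P_{n-1}$ within $O(n^{-\infty})$ of $a_jz^t$ and $\varphi a_jz^t$ in $\|\cdot\|_f$. By symmetry they can be taken with real coefficients. Replace $\xi_{j,t+1}-\xi_{j,t}$ by
$$X(zP)X(zP')-X(P)X(P').$$
This variable is observable and has mean zero under every $g\in\mathcal F$. Multiplication by $z$ is an isometry, so the error under $f$ is $O(n^{-\infty})$ in quadratic mean.

In each $\xi_{j,m}$, replace $a_jz^m$ and $\varphi a_jz^m$ by their Fourier truncations in $\mathcal P_{n-1}$. The uniform errors are $O(n^{-\infty})$. The sum of the new products has mean $\langle\varphi+\rho,g\rangle$ under $g$, where $\rho=\sum_{k=0}^n\rho_k\cos k\omega$ does not depend on $g$ and $\|\rho\|_\infty=O(n^{-\infty})$. Subtract $\sum_k\rho_kX_0X_k$.

The resulting quadratic form $T$ in the sample is unbiased on $\mathcal F$, and $\mathrm E_f(T-Q)^2=O(n^{-\infty})$. Apply (10), and let $\varepsilon\to0$ and $\delta\to0$. This gives $\limsup nV_n\le v$.

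If $g\le(1+\eta)f$, the covariance matrices of the sample satisfy $\Gamma_g\le(1+\eta)\Gamma_f$. Denoting by $A$ the symmetric matrix of $T$, we get
$$\operatorname{Var}_gT=2\|\Gamma_g^{1/2}A\Gamma_g^{1/2}\|_{\rm HS}^2\le(1+\eta)^2\operatorname{Var}_fT .$$
This completes the proof of Theorem 1. □

#### 5.4.3. Proof of Theorem 2

It suffices to argue along a subsequence with a profile $u$. By (1), Theorem 1 and Lemmas 1 and 2,
$$\lim e_n=\frac{\int\varphi^2f^2/\ell_u}{\int\varphi^2f^2}\le e^{-\hat u_0}=\lim\sigma_n^{1/n}\le1 .$$
This proves (4) and the necessity of the criterion. If $\sigma_n^{1/n}\to1$, then $\hat u_0=0$. Hence $u=0$, $\ell_u=1$ and $\lim e_n=1$. □

### 5.5. Proof of Theorem 3

Let $S^\rho$ be the closed $\rho$-neighbourhood of $S$, a finite union of arcs, and put $u=u_{S^\rho}$. Let $q_n$ now denote Fekete polynomials of $S^\rho$, normalized to have supremum one on that set. Then $n^{-1}\ln_+|q_n|$ is bounded by $u$ and converges to $u$ pointwise on the circle (Ransford 1995, Theorem 5.5.7). So Proposition 2 applies to the supremum over $S^\rho$. Fix $\delta$ and $\varepsilon$, and take $\mathbf b^*$ as in (9).

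*Long extrapolations are accepted.* Let $E_n$ be the union of the cells meeting the support of $f_n$. For large $n$ we have $E_n\subset S^\rho$. For the candidates $(j,E_n,b_j^*)$, Proposition 2 gives
$$\sup_{E_n}|P_t-a_jz^t|=O(n^{-\infty}),\qquad t\in W\setminus\{m\}.$$
The same holds for $t=m$ by smoothness of $a_j$. By (3), $\|Z\|_{f_n}=O(n^{-\infty})$. All these candidates are therefore accepted with probability $1-O(n^{-\infty})$.

*Accepted extrapolations are accurate.* Call a candidate *sound* if $\|Z\|_{f_n}\le n^{-5}$. Since $X(Z)$ is Gaussian, an unsound candidate is accepted with probability at most $n^{-10}$. For a sound candidate, telescoping from $t=m$ and using (3) gives
$$\|P_t-a_jz^t\|_{f_n}\le(\operatorname{card}W)^{1/2}n^{-5}+O(n^{-\infty})\le n^{-4},\qquad t\in W .$$

Let $\Omega$ be the event on which the following three statements hold:

- all the candidates $(j,E_n,b_j^*)$ are accepted;
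- no unsound candidate is accepted;
- for every sound candidate and every $t\in W$, $|X(P_t)-X(a_jz^t)|\le n^{-3}$ and $|X(a_jz^t)|\le n-1$.

By the above and Gaussian tail bounds, $\mathrm P(\Omega^c)\le Ln^{-10}+O(n^{-\infty})$.

The absolute values of the Fourier coefficients of $\varphi$ sum to $O(n^{1/4})$. Hence, for large $n$, we always have $|\langle\varphi,\tilde I_n\rangle|\le n^3$, and $\Omega^c$ contributes $o(1/n)$ to the risk. On $\Omega$, we have $\hat{\mathbf b}\ge\mathbf b^*$ and
$$|\langle\varphi,\tilde I_n\rangle-Q_{\hat{\mathbf b}}(\varphi)|\le CJn^{1/4}n^{-2}\le1/n. \tag{13}$$

*The selection has negligible cost.* Put $\check b_j=\max(\hat b_j,b_j^*)$, with $\check b_j=b_j^*$ if band $j$ has no accepted candidate. Then $\check{\mathbf b}=\hat{\mathbf b}$ on $\Omega$. Moreover, $\check{\mathbf b}$ is a function of the $L$ variables $X(Z)$. Let the vector $\xi$ be an orthonormal basis of their linear span. It is standard Gaussian, of dimension at most $L$.

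For fixed $\mathbf b$, write $Q_{\mathbf b}$ as a quadratic form in $(\xi,\xi')$, with $\xi'$ standard Gaussian and independent of $\xi$. Let $B_{11},B_{21},B_{22}$ be the corresponding blocks of $B_{\mathbf b}$. Then
$$\begin{aligned}
\mathrm E\big[(Q_{\mathbf b}-\langle\varphi,f_n\rangle)^2\mid\xi\big]&=(\xi^{\top}B_{11}\xi-\operatorname{tr}B_{11})^2+4|B_{21}\xi|^2+2\|B_{22}\|_{\rm HS}^2\\
&\le\operatorname{Var}Q_{\mathbf b}+\|B_{\mathbf b}\|_{\rm op}^2\big((|\xi|^2+L)^2+4|\xi|^2\big).
\end{aligned}$$
Since $\check{\mathbf b}$ is a function of $\xi$, it can be substituted for $\mathbf b$. By (11),
$$\mathrm E(Q_{\check{\mathbf b}}-\langle\varphi,f_n\rangle)^2\le\max_{\mathbf b\ge\mathbf b^*}\operatorname{Var}Q_{\mathbf b}+O(L^2J^2n^{2/p-2}).$$
The last term is $o(1/n)$ because $p>2$. Together with (10) and (13), this gives
$$n\,\mathrm E\langle\varphi,\tilde I_n-f_n\rangle^2\le4\pi\int\frac{\varphi^2f^2}{\ell_{u,\delta}-3\varepsilon}+o(1),$$
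uniformly in $\varphi$.

As $\rho\downarrow0$, $u_{S^\rho}$ increases to $u_S$ almost everywhere (Ransford 1995, Theorem 4.4.6). Let $\varepsilon$, $\delta$ and $\rho$ tend to zero in turn. Then $f^2/(\ell_{u,\delta}-3\varepsilon)\to f^2/\ell_S$ in $L_1$, by monotone and dominated convergence. This preserves uniformity over $\|\varphi\|_\infty\le1$. □

### 5.6. Proof of Corollary 4

Put $\varphi_k(\omega)=\cos k\omega$. By Parseval's identity,
$$\|\tilde f_D-f\|^2=\|f-f_D\|^2+\frac1{2\pi}\sum_{|k|<D}\langle\varphi_k,\tilde I_n-f\rangle^2,$$
and similarly for $\hat f_D$. The functions $s_D=D^{-1}\sum_{|k|<D}\varphi_k^2$ are bounded by $2$, and tend to $1$ uniformly on compact sets avoiding $0$ and $\pi$. Theorem 3 therefore gives the bound for $\tilde f_D$.

For the periodogram and $0\le k\le\sqrt n$,
$$\operatorname{Var}\langle\varphi_k,I_n\rangle=\frac1{(n+1)^2}\sum_s(n+1-k-|s|)_+(\gamma_s^2+\gamma_{s+k}\gamma_{s-k}).$$
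Splitting the sum at $|s|=n^{3/4}$ shows that this is $n^{-1}(4\pi\int\varphi_k^2f^2+o(1))$, uniformly in $k$. The squared biases sum to at most $n^{-1}\sum\gamma_k^2=o(D/n)$. This gives the expansion for $\hat f_D$.

Finally, let $f$ be regular. By Proposition 1 and Lemma 2, $\nu_n$ converges weakly to $\mu_S$, which has no atoms. Apply (12) with $h\varphi_k$ in place of $h$, sum over $k$, and use the Cauchy–Schwarz inequality:
$$\frac nD\sum_{|k|<D}V_n(f,\varphi_k)\ge\frac{2(\int s_Dhf)^2}{\int s_Dh^2d\nu_n+2\|h\|_\infty^2/n}\to\frac{2(\int hf)^2}{\int h^2d\mu_S}.$$
As in Section 5.4.1, the supremum over $h$ is $4\pi\int f^2/\ell_S$. Dividing by $2\pi$ gives the last assertion. □
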